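# Iterated Logarithms in the Flow–Cut Gap of Directed Multicuts on Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Klein, Plotkin, Rao and Tardos bounded by $O(\log^2 k)$ the gap between the cheapest multicut that puts each of $k$ node pairs in different strongly connected components and the largest symmetric multiflow. We study how far this bound can be lowered on digraphs of treewidth $w\ge2$, where the undirected gap does not grow with $k$.

We construct instances with gap $\Omega(\log k/\log^{(\lfloor w/2\rfloor)}k)$, where $\log^{(i)}$ is the $i$-fold logarithm. Thus treewidth $O(\log^*k)$ already forces a gap of $\Omega(\log k)$. Conversely, for fixed $w$ and $\epsilon>0$ we bound the gap by $O(\log k/(\log^{(\lfloor w/2\rfloor+1)}k)^{1-\epsilon})$, which improves the known $O(\log n)$ bound for $n$ nodes. For one-way multicuts and fixed odd $w\ge3$, our bounds show that the worst gap is $\log k/(\log^{((w+1)/2)}k)^{1+o(1)}$.

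For minimum-ratio multicuts there is no such saving. With symmetric unit demands, the gap can be $\Omega(\log k)$ on planar digraphs of treewidth 3.

## 1 Introduction

### Directed Multicuts

Given a capacitated digraph and $k$ pairs of nodes, the *symmetric multicut* problem asks for a cheapest set of edges whose deletion leaves no pair inside a strongly connected component. Feedback arc set is a special case. Klein, Plotkin, Rao and Tardos [8] proved that the optimum is within $O(\log^2k)$ of the value of the corresponding flow problem. Seymour's method [14] lowers this gap to $O(\log k\log\log k)$ [4], and expanders give a lower bound of $\Omega(\log k)$ [5]. We also consider the *one-way* problem, in which all paths from the first node of each pair to the second must be cut.

In undirected graphs the gap is constant once a fixed minor is excluded [7]. Several results point the same way for digraphs. The gap for feedback arc set is 1 on planar digraphs [9], and the gap for feedback vertex set is bounded on each fixed surface [16]. Salmasi, Sidiropoulos and Sridhar [13] obtained a constant one-way gap for treewidth 2 and for bounded pathwidth, and asked whether directed flow–cut gaps are constant on all minor-free families. The best upper bounds we know of for the one-way gap are $O(w\log n)$ for treewidth $w$, due to Mémoli, Sidiropoulos and Sridhar [10], and $O(\log^2n)$ for planar digraphs [6, 3]. We are not aware of a published superconstant lower bound for bounded treewidth.

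We show that for every fixed $w\ge4$ the worst gap is neither constant nor logarithmic. For the symmetric problem it lies between

$$\Omega\left(\frac{\log k}{\log^{(\lfloor w/2\rfloor)}k}\right)\qquad\text{and}\qquad O\left(\frac{\log k}{(\log^{(\lfloor w/2\rfloor+1)}k)^{1-\epsilon}}\right)$$

for every fixed $\epsilon>0$. The lower bound holds already for feedback arc set, and it also limits the directed decomposition theorem of [8, Theorem 3.1]. The two bounds differ by one in the number of logarithms, and we do not close this difference for the symmetric problem. For the one-way problem we raise $\lfloor w/2\rfloor$ to $\lceil w/2\rceil$ in the lower bound, so the number of logarithms is exact when $w$ is odd.

### Minimum-Ratio Multicuts

In the minimum-ratio problem the pairs have demands, and one minimizes the capacity of a multicut divided by the demand it separates. The bound of [8] on its gap to symmetric concurrent flow is $O(\log^3k)$. For treewidth $w$, An and Filtser [1] proved a bound of $O(w\log n)$. We show that $\log n$ is the right order for every fixed $w\ge3$, even for planar digraphs with symmetric unit demands. For undirected planar graphs and undirected graphs of bounded treewidth, constant bounds were recently announced [11].

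### Techniques

The lower bound iterates a sparse form of the lexicographic power of a digraph, at a cost of two units of treewidth each time. Lexicographic products are a known source of extremal digraphs without short cycles [2]. Our count of surviving edges resembles that of Saks, Samorodnitsky and Zosin [12].

The upper bound uses randomly shifted distance bands, as in [7], and heavy paths [15]. Lemma 3.3 is a variant of the pathwidth theorem of [13]. The new step is that shortest paths into an edge are forced to merge. As a result, a few very fine cuts let most levels of the recursion treat that edge as having length zero.

## 2 Lower Bounds for Directed Multicuts

In this section we give an operation that multiplies the gap of an instance while adding only two to its treewidth. The lower bounds follow by applying it repeatedly.

### 2.1 Definitions

Treewidth and planarity refer to the underlying undirected graph. Paths and cycles are directed and simple. Logarithms are binary, $\log^{(0)}x=x$, and $\log^{(i+1)}x=\max\{1,\log\log^{(i)}x\}$.

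An instance has edge capacities $u$ and terminal pairs $(s_i,t_i)$. In a *symmetric multiflow*, commodity $i$ ships equal amounts from $s_i$ to $t_i$ and from $t_i$ to $s_i$, and this amount is its value. In a *one-way multiflow* it ships only from $s_i$ to $t_i$. The *gap* of an instance is the minimum capacity of a multicut divided by the maximum total value $\phi^*$ of a feasible multiflow of the same kind. Let $\alpha_w(k)$ and $\beta_w(k)$ be the suprema of the symmetric and one-way gaps, respectively, over instances with at most $k$ pairs and treewidth at most $w$.

**Theorem 2.1** For all $w\ge2$ and $k\ge4$,

$$\alpha_w(k)\ge 2^{-13}\frac{\log k}{\log^{(\lfloor w/2\rfloor)}k},\qquad \beta_w(k)\ge 2^{-13}\frac{\log k}{\log^{(\lceil w/2\rceil)}k}.$$

In particular, $\alpha_w(k)=\Omega(\log k)$ for $w=2\log^*k$.

A *network* is a digraph with a simple underlying graph, having $N$ *unit* edges and at most $16N$ *free* edges. It is of one of two types.

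- In a *cyclic* network, the *targets* are the cycles.
- An *acyclic* network has no cycles and comes with at most $N$ terminal pairs. Its targets are the paths from some $s_i$ to the corresponding $t_i$.

We require that a target exists and that every target contains a unit edge. Let $g$ be the least number of unit edges on a target, and let $\tau$ be the least number of unit edges that together meet all targets. The *quality* of the network is $\tau g/N$.

Give capacity 1 to unit edges and capacity $N$ to free edges. An acyclic network is then a one-way instance. A cyclic network becomes a symmetric instance if we take the two ends of each unit edge as a pair, and its multicuts are exactly its feedback arc sets. In both cases the minimum multicut has capacity $\tau$. Each unit of flow uses at least $g$ units of capacity on unit edges, so $\phi^*\le N/g$. Hence the gap is at least the quality.

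### 2.2 Amplifying the gap

**Lemma 2.2** Let $H$ be a network with $N$ unit edges, treewidth at most $w$ and quality $\gamma$, and let $j\ge2$ be an integer. There is a network of the same type with $(j^2N)^j$ unit edges, treewidth at most $w+2$, and quality at least $(j-\frac12)\gamma$.

*Proof:* Replace each unit edge of $H$ by a path of $j^2$ unit edges. The resulting network $H'$ has $N'=j^2N$ unit edges and the same $\tau$. Each of its targets has at least $j^2g$ unit edges.

We define digraphs $P_0,\dots,P_j$, each with a source and a sink. The digraph $P_0$ is one unit edge from the source to the sink. To build $P_i$, start with a copy of $H'$, called the *frame*. Replace each unit edge $ab$ of the frame by its own copy of $P_{i-1}$, with free edges from $a$ to the source of the copy and from the sink of the copy to $b$. Add a new source $s$ with a free edge to the source of every copy, and a new sink $t$ with a free edge from the sink of every copy. In the acyclic case, keep the pairs of the frame and of all the copies.

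By induction, every path from the source to the sink contains a unit edge, and every unit edge lies on such a path with no other unit edge. A copy can be entered only at its source and left only at its sink.

*Size.* The digraph $P_j$ has $(N')^j$ unit edges and at most $2(N')^{j-1}$ frames. Each frame accounts for at most $16N+4N'\le8N'$ free edges and at most $N\le N'/4$ pairs. So $P_j$ obeys the limits on free edges and pairs.

*Treewidth.* We show by induction that $P_i$ together with the edge $st$ has treewidth at most $w+2$. Replace each copy by an edge from its source to its sink. The result is a subdivision of $H$ with two extra nodes, so it has treewidth at most $w+2$. Gluing the copies back along these edges preserves the bound.

*Length of targets.* No cycle of $P_i$ passes through $s$ or $t$. So a cycle either stays in one copy or follows a cycle of the frame, crossing a copy in place of each unit edge. If $H$ is acyclic, then so is $P_i$, and no path can leave a copy and return to it. In both types, then, each target is a target of a copy or follows a target of the frame. By induction it has at least $j^2g$ unit edges.

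*Cost of meeting all targets.* Suppose that unit edges are deleted from $P_i$ so that no target remains. We claim that at most $(N'-\tau)^i$ unit edges survive. This is clear for $i=0$. For $i>0$, a copy with even one surviving unit edge can still be crossed. So the copies with no survivor correspond to a set of frame edges meeting all targets of $H'$, and there are at least $\tau$ of them. Induction on the other copies proves the claim.

Put $\rho=\tau/N'\le1/j^2$. The quality of $P_j$ is at least

$$j^2g\left(1-(1-\rho)^j\right)\ge j^2g\left(j\rho-\tfrac12j^2\rho^2\right)\ge(j-\tfrac12)\,j^2g\rho=(j-\tfrac12)\gamma.\qquad∎$$

*Proof of Theorem 2.1:* Fix a type. For $x\ge2$, let $Q_q(x)$ be the best quality of a network with at most $2^x$ unit edges and treewidth at most $2q$ (cyclic type) or $2q-1$ (acyclic type). A directed triangle, or a single edge whose ends form a pair, shows that $Q_q(x)\ge1$. It suffices to prove

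$$Q_q(x)\ge2^{-13}\,x/\log^{(q-1)}x \tag{1}$$

and to take $x=\log k$. We may assume $q\ge2$.

For $x\ge2^{12}$ and $2\le y\le\log^2x$, Lemma 2.2 with $j=\lfloor x/(y+2\log x)\rfloor$ gives

$$Q_i(x)\ge\left(\frac{x}{y+2\log x}-\frac32\right)Q_{i-1}(y). \tag{2}$$

Set $x_q=x$ and write $a_i=\log x_i$. As long as $i>2$ and $a_i\ge12$, set $x_{i-1}=a_i^2$. Let $r$ be the index at which this stops. For $i>r$, inequality (2) and the bound $\frac32a_i^3\le x_i$ yield

$$\frac{Q_i(x_i)}{x_i}\ge\left(1-\frac3{a_i}\right)\frac{Q_{i-1}(x_{i-1})}{x_{i-1}}.$$

The numbers $a_{r+1},a_{r+2},\dots$ are at least 12 and at least double at each step. So the product of the factors $1-3/a_i$ is at least $1/2$.

If $a_r<12$, then $Q_r(x_r)/x_r\ge2^{-12}$, and (1) follows. Otherwise $r=2$, and (2) with $y=2$ gives $Q_2(x_2)/x_2\ge1/(3a_2)$. Since $a_{i-1}=2\log a_i$, induction gives $a_{q-i}\le8\log^{(i+1)}x$. Thus $a_2\le8\log^{(q-1)}x$, and (1) follows again. ∎

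**Remark.** These instances have $O(k)$ nodes, so the same bounds hold in terms of $n$ up to a constant factor.

## 3 Directed Decomposition for Bounded Treewidth

In this section we prove that the iterated logarithm in Theorem 2.1 cannot be removed. Let $\ell$ be a nonnegative length function on a digraph $G$, let $\mathrm{dist}$ denote distance in $G$, and let $W=\sum_eu(e)\ell(e)$. Throughout the section, hidden constants may depend on $w$ and $\epsilon$.

**Theorem 3.1** Fix $w\ge2$ and $0<\epsilon<1$. Suppose that $G$ has treewidth at most $w$ and that $\mathrm{dist}(s_i,t_i)\ge\delta>0$ for $i=1,\dots,k$, where $k\ge2$. Then there is a one-way multicut of capacity

$$O\left(\frac{\log k}{(\log^{(\lfloor w/2\rfloor+1)}k)^{1-\epsilon}}\right)\frac W\delta.$$

We say that a random edge set has *rate* $\lambda$ if it contains each edge $e$ with probability at most $\lambda\ell(e)$. We will delete a set of small rate so that $\mathrm{dist}(s,t)=O(1)$ whenever a terminal $s$ can still reach a terminal $t$.

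### 3.1 Bands and regions

Let $H$ be a digraph with lengths $\ell$, let $p$ be a node, and let $f(v)$ be the distance from $p$ to $v$ in $H$. Choose $\theta$ uniformly in $[0,\eta)$. The *band cut of $H$ from $p$ with width $\eta$* consists of the edges $xy$ for which $f(x)$ is finite and $(f(x),f(x)+\ell(xy)]$ contains a point of $\theta+\eta\mathbb Z$. It has rate $1/\eta$. The *reverse band cut* is defined in the same way with all edges reversed.

**Lemma 3.2** Suppose that a path of $H$ starts at a node $v$ with $f(v)<\infty$ and avoids the band cut. Then every edge $xy$ of the path satisfies $f(y)\le f(x)+\ell(xy)<f(v)+\eta$.

*Proof:* Let $\xi$ be the first point of $\theta+\eta\mathbb Z$ strictly above $f(v)$. If $f(x)<\xi$ and $xy$ is not cut, then $f(x)+\ell(xy)<\xi$. The claim follows by induction along the path. ∎

Take a rooted tree decomposition of $G$ of width at most $w$ in which no bag contains an adjacent bag. For each terminal, put a token on one bag that contains it. Then, for each edge of $G$, attach a new leaf bag consisting of its two ends below a bag that contains both. Adjacent bags share at most $w$ nodes.

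A *subtree* $Z$ is a bag together with all its descendants. Its *weight* $\mu(Z)$ is its number of tokens, and its *edges* are those whose leaves it contains. Its *ports* are the nodes shared by its top bag and the parent bag; the whole tree has none. The other nodes in its bags are *interior*. An interior node occurs in no bag outside $Z$, so all edges at that node belong to $Z$. Hence:

> (P) A walk that contains a node of $Z$ but no port of $Z$ uses only interior nodes and edges of $Z$.

Let each bag that has a child of positive weight select a child of greatest weight. This divides the bags of positive weight into downward paths, called *spines*. A *region* is the subtree at the top of a spine. Its *core* is the union of the bags on its spine, and so includes its ports. Its *branches* are the subtrees hanging from the spine, which partition its edges.

The *depth* of a region is the number of regions that properly contain it. A branch has at most half the weight of its region, so all depths are at most $L=\log 2k$.

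**Lemma 3.3** Let $H$ be a subgraph of a region, with arbitrary nonnegative lengths and distance function $d$. There is a random edge set $F$, of rate $O(1)$ for these lengths, such that every path of $H-F$ from $v$ to $v'$ with at least one end in the core has $d(v,v')=O(1)$.

*Proof:* For each branch and each of its ports, take the band cut and the reverse band cut of $H$ from that port with width 1. Put into $F$ those of their edges that lie in the branch.

A path with no core node strictly inside it lies in one branch, and any end of it in the core is a port of that branch. If it has such an end and avoids $F$, then the distance from its start to its finish is at most 1. So it suffices to treat *chains*, by which we mean the sequences of core nodes visited by paths of $H-F$. Consecutive nodes of a chain share a bag of the spine, and the distance from one to the next is at most 1.

We add to $F$ by a recursive procedure. Its input is a graph $H'$ obtained from $H$ by deleting core nodes; initially $H'=H$. Let $B_1,\dots,B_r$ be the spine bags in order, with deleted nodes removed and empty bags omitted. If $r=0$, stop. Otherwise do the following.

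1. Temporarily add edges of length 2 from every node of $B_i$ to every node of $B_{i+1}$, for all $i$. Any path between two of the bags still meets all the bags between them.
2. Take a shortest path $P$ from a node of $B_1$ to a node of $B_r$. Take the band cut of the augmented graph from the first node of $P$ with width 1, and add its original edges to $F$.
3. Let $p_i$ be the last node of $P$ in $B_i$. For $i\le j$, the node $p_i$ comes no later on $P$ than $p_j$. Recurse on $H'-\{p_1,\dots,p_r\}$.

Then repeat these steps on $H'$ with the order of the bags reversed. Each recursive call shrinks every bag, so there are fewer than $2^{w+2}$ band cuts in all.

Consider a call in which the bags have at most $c$ nodes. Consider the chain of a path in $H'-F$ that has at most $t$ nodes in each bag. We bound the distance from its first node to its last by a constant $\Delta(c,t)$, using induction on $c$ and then on $t$. If $c=0$ or $t=0$, the chain is empty.

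Let $B_i$ and $B_j$ be the first and last bags that the chain meets. By symmetry, we may assume that it has a subchain $\sigma$ from a node of $B_i$ to a node of $B_j$. Since $\sigma$ meets all of $B_i,\dots,B_j$, the parts strictly before and after $\sigma$ have at most $t-1$ nodes in each bag.

If $\sigma$ avoids $p_1,\dots,p_r$, the bound $\Delta(c-1,c-1)$ applies to it. Otherwise let $p_a$ and $p_b$ be the first and last of these nodes on $\sigma$. That bound applies to the parts of $\sigma$ strictly before $p_a$ and strictly after $p_b$. For the middle part there are two cases.

- If $a\le b$, then by Lemma 3.2 the part of $P$ from $p_a$ to $p_b$ has length less than 1. It contains no temporary edge, so $d(p_a,p_b)<1$.
- If $a>b$, then the part of $\sigma$ up to $p_a$ and the part from $p_b$ on together meet all of $B_i,\dots,B_j$. So the part strictly between them has at most $t-1$ nodes in each bag.

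Thus we may take $\Delta(c,t)=3\Delta(c,t-1)+2\Delta(c-1,c-1)+6$. Since $c,t\le w+1$, the lemma follows. ∎

### 3.2 Refining a decomposition

Call a subgraph of $G$ *$M$-tame with constant $C$* if the following holds for every region whose depth is divisible by $M$: each path of the subgraph from $v$ to $v'$ that lies in the region and has an end in its core satisfies $\mathrm{dist}(v,v')\le C$.

By Lemma 3.3, deleting a set of rate $O(L/M+1)$ makes $G$ $M$-tame with constant $O(1)$. We need $M=1$, and the next lemma lowers $M$ at a much smaller price. Put

$$m=\lfloor w/2\rfloor,\qquad A=\left\lfloor\tfrac17\log^{(m+1)}k\right\rfloor,$$

and assume for now that $A\ge1$.

**Lemma 3.4** Let $G_0$ be $M$-tame with constant $C$, and let $B$ divide $M$. Deleting a random set of rate $O(BL/A)$ from $G_0$ makes it $(M/B)$-tame, with a constant that depends only on $C$ and $w$.

The proof uses the parameters

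$$D_1=0,\qquad K_a=2^{A(D_a+2)},\qquad T_a=AK_a,\qquad D_{a+1}=AT_a\qquad(1\le a\le m).$$

The numbers $b_a=AD_{a+1}=A^3K_a$ satisfy $\log b_1\le5A$ and $\log b_{a+1}=b_a+\log b_1\le2b_a$. Hence $\log4b_1\le7A$ and $\log4b_{a+1}\le4b_a$. By the choice of $A$ we get $b_m\le\log k$, and so

$$D_{m+1}\le L/A. \tag{3}$$

A region of depth $jM$ is called a *checkpoint of stage $j$*. Fix an edge $e=xy$ of $G_0$. Let $Y_0\supset Y_1\supset\dots\supset Y_h$ be the checkpoints that contain it, so that $h\le L$.

Let $\mathrm{In}_j$ be the set of ports of $Y_j$ that can reach $x$ using edges of $G_0$ in $Y_j$. Let $\mathrm{Out}_j$ be the set of ports that can be reached from $y$ in the same way. We say that $e$ is *closed at stage $j$* if these two sets intersect.

Fix a tree of shortest paths of $G_0$ into $x$, spanning the nodes that can reach $x$. For $i\le j$, the tree path from a port of $Y_i$ contains a port of $Y_j$, by (P). Record the last port of $Y_j$ on each such path, and let $S(i,j)$ be the set of recorded nodes. These sets have two properties.

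> (S1) $S(0,j)\subseteq S(1,j)\subseteq\dots\subseteq S(j,j)\subseteq\mathrm{In}_j$.
>
> (S2) For $i\le j\le j'$, the set $S(i,j')$ is the image of $S(i,j)$ under a map that does not depend on $i$.

The last inclusion in (S1) holds because a tree path stays in $Y_j$ after its last port of $Y_j$. The remaining claims hold because a final part of a tree path is again a tree path. Define $S'(i,j)\subseteq\mathrm{Out}_j$ in the same way with all edges reversed.

Write $j_a$ for the largest multiple of $T_a$ that is at most $j$. A stage $j\in\{1,\dots,h+1\}$ is *bad* for $e$ if $j+D_{m+1}>h$, or else if one of the following holds:

1. $\mu(Y_{j+D_a})<2^{-A(D_a+1)}\mu(Y_{j-1})$ for some $a\le m$.
2. $j$ is the first stage at which $e$ is closed.
3. $S(j_a,j+D_{a+1})\ne S(j,j+D_{a+1})$ for some $a\le m$, or the same holds for $S'$.

**Lemma 3.5** (a) Each edge has $O(L/A)$ bad stages.

(b) Suppose that $j$ is not bad for $e=xy$, that $|\mathrm{In}_j|\le m$, and that $p\in\mathrm{In}_j$. Then there are an index $a\le m$, a port $p'$ of $Y_{j_a}$ and a port $z$ of $Y_{j+D_a}$ such that, in $G_0$, the node $z$ lies on a shortest path from $p$ to $x$ and on one from $p'$ to $x$. The same holds for $\mathrm{Out}_j$ with all edges reversed.

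*Proof:* (a) By (3), only $O(L/A)$ stages have $j+D_{m+1}>h$ or satisfy condition 2. For fixed $a$, the terms $\log(\mu(Y_{j-1})/\mu(Y_{j+D_a}))$ are nonnegative and sum over $j$ to at most $(D_a+1)L$. So condition 1 holds with this $a$ for at most $L/A$ stages.

For condition 3, fix $a$ and write $D=D_{a+1}$. If $S(j_a,j+D)\ne S(j,j+D)$, there is an $i$ with $j_a<i\le j$ and $S(i-1,j+D)\ne S(i,j+D)$. Let $c$ be the multiple of $D$ in $[i,i+D)$. By (S2), $S(i-1,c)\ne S(i,c)$.

There are at most $L/D$ possible values of $c$. By (S1), each admits at most $w$ values of $i$, and each $i$ arises from at most $T_a$ values of $j$. This gives at most $wLT_a/D=wL/A$ stages. The count for $S'$ is the same.

(b) It suffices to find an $a$ with $S(j_a,j+D_a)=S(j,j+D_a)$. Suppose there is none. Since condition 3 fails, (S1) and (S2) give, for every $a\le m$,

$$|S(j,j+D_{a+1})|=|S(j_a,j+D_{a+1})|\le|S(j_a,j+D_a)|<|S(j,j+D_a)|.$$

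We have $D_1=0$ and $|S(j,j)|\le m$, so $S(j,j+D_{m+1})$ is empty. This is impossible, because $p$ can reach $x$. ∎

We now make the fine cuts. Consider each $a\le m$, each checkpoint $Y$ whose stage is a multiple of $T_a$, and each port of $Y$. Take the band cut and the reverse band cut of $G_0$ from that port with width $1/K_a$, and delete those of their edges that lie in $Y$. Let $G_1$ be the remaining graph. Stage 0 has no ports, so the deleted set has rate at most $\sum_a2wK_aL/T_a=O(L/A)$.

For a region $R$ whose depth lies in $[(j-1)M,jM)$, define new lengths on the edges of $G_1$ in $R$ by

$$\ell_R(e)=\begin{cases}\ell(e)&\text{if stage $j$ is bad for $e$,}\\0&\text{otherwise.}\end{cases}$$

**Lemma 3.6** Let $\pi$ be a path of $G_1$ from $v$ to $v'$ that lies in $R$ and has an end in the core of $R$. Then $\mathrm{dist}(v,v')\le\ell_R(\pi)+(6w+1)C+2mw^3$.

*Proof:* Let $X$ be the checkpoint of stage $j-1$ that contains $R$. Call a checkpoint of stage $j$ inside $R$ *large* if its weight is at least $2^{-A}\mu(X)$. There are at most $2^A$ large checkpoints.

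A *segment* is a maximal subpath of $\pi$ whose edges lie in one large checkpoint. Stage $j$ is bad for every edge of $\pi$ outside the segments, so $\ell_R$ counts these edges in full.

Each end of a segment is a port of its checkpoint, except possibly for the end of $\pi$ that is not in the core. So at most one segment has just one end at a port, and by tameness it spans distance at most $C$. The other segments run from port to port. Since $\pi$ is simple, there are at most $w2^A$ of them.

*Segments with an edge closed earlier.* Suppose that a port-to-port segment from $p$ to $q$ contains an edge that is closed at a stage before $j$. This edge lies on a closed walk of $G_0$ that stays in a checkpoint containing $R$ and visits a port of that checkpoint. By tameness, the distance from any node of the walk to any other is at most $2C$. By (P), the walk contains a port $z$ of $R$. Tameness of the segment's own checkpoint now gives $\mathrm{dist}(p,z)\le3C$ and $\mathrm{dist}(z,q)\le3C$. Label the segment with $z$.

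Travel along $\pi$. On arriving at a labeled segment, jump from its start to the end of the last segment with the same label. There are at most $w$ jumps, and each spans distance at most $6C$.

*The remaining segments.* Consider an unlabeled port-to-port segment from $p$ to $q$. Call one of its edges *good* if stage $j$ is not bad for it. A good edge is not closed at stage $j$, by condition 2, so it has $|\mathrm{In}_j|+|\mathrm{Out}_j|\le w$.

The set $\mathrm{In}_j$ can only grow along the segment. So the segment splits at some node $o$ into a first part, whose edges have $|\mathrm{In}_j|\le m$, and a second part, whose good edges have $|\mathrm{Out}_j|\le w-m-1\le m$.

Let $\psi$ denote distance from $p$ in $G_0$. We follow the running maximum of $\psi$ along the first part. An edge $e$ that is not good raises it by at most $\ell_R(e)$. We classify the good edges by the triple $(a,p',z)$ that Lemma 3.5(b) supplies.

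Fix a class, and let $f$ denote distance from $p'$ in $G_0$. Every edge $xy$ of the class satisfies

$$\psi(x)-f(x)=\psi(z)-f(z). \tag{4}$$

The segment lies in $Y_{j_a}$, so it avoids the band cut from $p'$ of width $1/K_a$. Let $x_0$ be the tail of the first edge of the class. By Lemma 3.2 and (4), every edge $xy$ of the class has

$$\psi(y)\le\psi(x)+\ell(xy)<\psi(x_0)+1/K_a.$$

The running maximum is at least $\psi(x_0)$ from $x_0$ on. Hence the whole class raises it by at most $1/K_a$.

For fixed $a$, the checkpoint $Y_{j_a}$ is the same for all edges of the segment, so there are at most $w$ choices of $p'$. Since condition 1 fails, there are at most $2^{A(D_a+1)}$ choices of $Y_{j+D_a}$, and each has at most $w$ ports $z$. The good edges therefore contribute at most

$$\sum_{a=1}^m\frac{w^2\,2^{A(D_a+1)}}{K_a}=mw^22^{-A}.$$

So $\mathrm{dist}(p,o)$, which is at most $\psi(o)$, exceeds the $\ell_R$-length of the first part by at most $mw^22^{-A}$. Reversing all edges gives the same estimate for $\mathrm{dist}(o,q)$ and the second part. Over all segments, these errors add up to at most $2mw^3$. The triangle inequality completes the proof. ∎

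*Proof of Lemma 3.4:* Form $G_1$. For each region $R$ whose depth is divisible by $M/B$, apply Lemma 3.3 to the edges of $G_1$ in $R$, with lengths $\ell_R$. Each bad stage of an edge corresponds to at most $B$ such regions containing it. By Lemma 3.5(a), the total rate with respect to $\ell$ is $O(BL/A)$.

Suppose that a path from $v$ to $v'$ survives in such a region $R$ and has an end in its core. Then $G_1$ has a path from $v$ to $v'$ in $R$ of $\ell_R$-length $O(1)$. Lemma 3.6 bounds $\mathrm{dist}(v,v')$ in terms of $C$ and $w$. ∎

*Proof of Theorem 3.1:* If $A=0$, then $k$ is bounded in terms of $w$, and Lemma 3.3 makes $G$ 1-tame at rate $O(1)$.

Otherwise let $r=\lceil1/\epsilon\rceil$ and $B=\lceil A^{1/r}\rceil$. Lemma 3.3 makes $G$ $B^r$-tame at rate $O(L/A)$. After $r$ applications of Lemma 3.4, the graph is 1-tame with a constant $C$ that depends only on $w$ and $\epsilon$. The total rate is $O(L/A^{1-\epsilon})$.

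Consider a surviving path from $s_i$ to $t_i$, and the deepest region that contains all its edges. If the path avoided the core, then by (P) all its nodes would be interior to one branch. That branch would hold the token of $s_i$ and would be a deeper region containing the path. So the path meets the core, and $\mathrm{dist}(s_i,t_i)\le2C$.

Scale the lengths at the outset so that $\delta=3C$, which leaves $W/\delta$ unchanged. The deleted set is then always a multicut, and its expected capacity satisfies the stated bound. ∎

### 3.3 Consequences for the gap

**Theorem 3.7** For fixed $w\ge2$ and $\epsilon>0$, both $\alpha_w(k)$ and $\beta_w(k)$ are

$$O\left(\frac{\log k}{(\log^{(\lfloor w/2\rfloor+1)}k)^{1-\epsilon}}\right).$$

Consequently $\alpha_w(k)=o(\alpha_{w+4}(k))$ as $k\to\infty$, and for fixed odd $w\ge3$,

$$\beta_w(k)=\frac{\log k}{(\log^{((w+1)/2)}k)^{1+o(1)}}.$$

*Proof:* Linear programming duality gives lengths with $W=\phi^*$. In the one-way case they satisfy $\mathrm{dist}(s_i,t_i)\ge1$ for all $i$. In the symmetric case they satisfy $\mathrm{dist}(s_i,t_i)+\mathrm{dist}(t_i,s_i)\ge1$, and we order each pair so that the first term is at least $1/2$. Theorem 3.1 with $\delta=1/2$ gives the upper bound. The other claims follow by comparing it with Theorem 2.1. ∎

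## 4 Minimum-Ratio Multicuts

In this section we show that Theorem 3.7 has no analogue for the minimum-ratio problem. Let $z^*$ be the largest $z$ such that $z$ times all the symmetric demands can be routed at once.

**Theorem 4.1** For every $h\ge1$ there is a planar instance of treewidth at most 3, with $2^{h+1}$ nodes and $k=2^h-1$ symmetric unit demands, in which every multicut has capacity at least the demand it separates, while $z^*\le2/h$.

*Proof:* Take unit edges $x_iy_i$ of capacity 1, for $i=1,\dots,2^h$. Consider each dyadic interval $I=[a,b]$ of at least two indices, with halves $[a,c]$ and $[c+1,b]$. Add the free edges

$$y_c\to x_{c+1},\qquad x_{c+1}\to x_a,\qquad y_b\to y_c,$$

each of capacity $2^h$, and add the pair $(x_{c+1},y_c)$.

The nodes with indices in $I$ are joined to the other nodes only through $x_a$ and $y_b$. Replace each half of $I$ by an edge between its two extreme nodes, and add the edge $x_ay_b$. The result is $K_4$. By induction, the whole graph is a subgraph of one obtained by gluing copies of $K_4$ along edges. It is therefore planar and has treewidth at most 3.

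*Cuts.* A multicut that contains a free edge has capacity greater than $k$. Suppose instead that $r\ge1$ unit edges are deleted. If either half of $I$ is untouched, that half and the three free edges of $I$ contain a cycle through $x_{c+1}$ and $y_c$. So the pair of $I$ can be separated only if both halves contain a deleted edge. Exactly $r-1$ dyadic intervals have this property.

*Flows.* Give $x_i$ height $i-1$ and $y_i$ height $i$. A unit edge raises the height by one, and no free edge raises it. A path from $x_{c+1}$ to $y_c$ ends with the edge $y_by_c$ or the edge $x_cy_c$. In the first case it climbs from height $c$ to height $b$. In the second case it enters the left half at $x_a$ and climbs from height $a-1$ to height $c$.

Either way, the path uses at least $|I|/2$ unit edges. Summing over the $h$ sizes of intervals gives $z^*h2^{h-1}\le2^h$. ∎

**Remark.** An and Filtser [1, Theorem 2] bound the gap of the one-way minimum-ratio problem by $O(w\log n)$ on digraphs with $n$ nodes and treewidth $w$. Ordering each pair by its larger distance in an optimal dual solution carries this bound over to symmetric demands, with a loss of a factor 2. Hence the worst symmetric minimum-ratio gap is $\Theta(\log n)$ for every fixed $w\ge3$.
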